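# A Rounding Proof of the Grid Bounds for Assortment Optimization under Mixtures of Multinomial Logits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman and Topaloglu bound the optimal expected revenue under a mixture of multinomial logit models, with nonnegative product revenues, by solving one knapsack problem for each customer type and each interval of a grid. They prove that the bound is valid, that it is the value of a convex program, and that no grid improves on an exponential grid with ratio $1+\rho$ by more than a factor of $1+\rho$. We give a simpler proof of this theorem. After two maximizations are exchanged, the knapsack constraints disappear and the only effect of the grid is to round up the no purchase probability. All three claims can be read off the resulting formula. The formula also shows that the factor $1+\rho$ cannot be reduced.

---

Under a mixture of multinomial logit models, a firm offers one assortment to several customer types, each of which chooses according to its own logit model. Maximizing expected revenue is NP-hard, so upper bounds are needed to certify the assortments that heuristics produce. Feldman and Topaloglu (2013) obtain such a bound by letting each type have its own assortment and charging penalties that cancel when the assortments agree. For each type, they cover the range of the no purchase probability with a grid and solve a continuous knapsack problem on each interval. Their main result is that this construction gives a valid bound, that the best penalties solve a convex program, and that an exponential grid is nearly as good as any other.

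Their analysis follows the order of the computation, fixing an interval first and optimizing over assortments second. To compare two grids, it must then match an interval of one grid with an interval of the other and carry an optimal solution between two knapsack problems. We fix the assortment first. The best interval is then simply the last one whose knapsack constraint the assortment satisfies. Hence the whole family of knapsack problems is a single problem over the unit cube, whose objective is the penalized expected revenue with the no purchase probability rounded up. Its feasible set does not depend on the grid, so comparing two grids reduces to comparing two roundings of one number.

This observation has three uses. 1) It proves the theorem of Feldman and Topaloglu in full from one elementary lemma, without appeal to any outside result. 2) It covers a boundary case that the matching of intervals overlooks. 3) It identifies the exact worst case loss of a grid relative to other grids, which shows that exponential grids minimize this loss for given endpoints and a given number of intervals. As in the original work, the factor $1+\rho$ compares upper bounds with one another and does not limit their distance from the optimal expected revenue.

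Section 1 discusses earlier work. Section 2 states the theorem, and Section 3 contains its entire proof. Section 4 compares this proof with the original one. Section 5 shows that the guarantee is sharp, and Section 6 concludes. The appendix shortens the proof of the one remaining proposition of Feldman and Topaloglu, which concerns a linear programming relaxation.

## 1 Literature Review

Talluri and van Ryzin (2004) solve the assortment problem with one customer type. Bront et al. (2009) show that the problem with multiple types is NP-hard and formulate it as a mixed integer program. Şen et al. (2018) give a conic formulation.

The closest work is Feldman and Topaloglu (2013), to whom both the bound and the theorem are due. We keep two steps of their argument, namely the cancellation of the penalties at a common assortment and the multiplication of the penalties by $1+\rho$. The first step is weak duality for Lagrangian decomposition; see Guignard and Kim (1987). Rounding to powers of $1+\rho$ is also a standard device, used for assortment problems by Désir and Goyal (2013), among others. Our contribution is to observe that the knapsack bound is exactly a rounding, and to base the analysis on this identity.

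Several later papers develop related bounds. Kunnumkal (2015) compares upper bounds for the mixture model analytically and proposes a tighter one. Kunnumkal and Martínez-de-Albéniz (2019) give a tractable parametric continuous relaxation of the single type problem with product costs and extend it to multiple types. Leitner et al. (2021) build an exact algorithm for the problem with product costs on the grid bound, quoting the guarantee for exponential grids without reproving it. We know of no proof of that guarantee other than the original one. Our detailed comparison is with the October 2013 manuscript, whose numbering we follow. For the papers of Kunnumkal and of Kunnumkal and Martínez-de-Albéniz, we rely on their abstracts and on the account in Leitner et al. (2021).

## 2 Problem Formulation and Main Result

Let $N$ be a finite set of products and $G$ a finite set of customer types. Product $j$ has revenue $r_j\ge 0$. A customer is of type $g$ with probability $\alpha^g$, and this type gives product $j$ the preference weight $v_j^g\ge 0$. Nonnegativity of the revenues is implicit in the original paper, where the proofs of Propositions 2 and 3 use it. For $x$ in the cube $X=[0,1]^{|N|}$, write

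$$
a^g(x)=\sum_{j\in N} r_j\,v_j^g\,x_j,\qquad q^g(x)=\frac{1}{1+\sum_{j\in N}v_j^g\,x_j},\qquad R^g(x)=q^g(x)\,a^g(x).
$$

When $x$ is the indicator vector of an assortment, $q^g(x)$ is the no purchase probability of type $g$ and $R^g(x)$ is the expected revenue from this type. The optimal expected revenue is

$$
Z^*=\max_{x\in\{0,1\}^{|N|}}\ \sum_{g\in G}\alpha^g\,R^g(x). \tag{1}
$$

Each $q^g$ maps $X$ into $[p_{\min},1]$, where $p_{\min}=\min_{g\in G}q^g(1,\ldots,1)$. We exclude the trivial case in which all preference weights vanish, so $p_{\min}<1$.

A *grid* $P$ is a sequence $0<p^1\le\ldots\le p^{K+1}$ with $p^1\le p_{\min}$ and $p^{K+1}\ge 1$. Its *ratio* is $\theta(P)=\max_{1\le k\le K}p^{k+1}/p^k$. For $\rho>0$, the *exponential grid* $E_\rho$ consists of $(1+\rho)^{-K},\ldots,(1+\rho)^{-1},1$, where $K=\lceil\log(1/p_{\min})/\log(1+\rho)\rceil$. Its ratio is $1+\rho$.

Given a grid $P$ and penalties $\lambda=(\lambda^g)_{g\in G}$ with $\lambda^g\in\mathbb R^{|N|}$, the best knapsack value for type $g$ is

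$$
\Pi_P^g(\lambda)=\max_{1\le k\le K}\ \max_{x\in X}\Big\{p^{k+1}a^g(x)-\lambda^g\cdot x\ :\ \sum_{j\in N}v_j^g\,x_j\le\frac1{p^k}-1\Big\}, \tag{2}
$$

where an infeasible knapsack problem has value $-\infty$. With $\Lambda=\{\lambda:\sum_{g\in G}\alpha^g\lambda^g=0\}$, the bound of Feldman and Topaloglu is

$$
Z(P)=\inf_{\lambda\in\Lambda}\ \sum_{g\in G}\alpha^g\,\Pi_P^g(\lambda). \tag{3}
$$

This is their problem (5). They develop their main result over Sections 2 to 5 of their paper, and we collect it in one statement. They state part (c) for $P=E_\rho$.

**Theorem 1** *For any grids $P$ and $Q$, the following hold.*

*(a) The objective function of problem (3) is convex in $\lambda$.*

*(b) We have $Z^*\le Z(P)$.*

*(c) We have $Z(P)\le\theta(P)\,Z(Q)$. In particular, $Z(E_\rho)\le(1+\rho)\,Z(Q)$ for every $\rho>0$.*

## 3 Grid Points as a Rounding Rule

For $p\in[p_{\min},1]$, let $u_P(p)=\max\{p^{k+1}:1\le k\le K,\ p^k\le p\}$, which is well defined because $p^1\le p_{\min}$. This is the first grid point strictly above $p$, or the last grid point if there is none. Rounding the no purchase probability in this way turns $R^g$ into

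$$
R_P^g(x)=u_P(q^g(x))\,a^g(x).
$$

The following lemma says that the grid does nothing beyond this rounding.

**Lemma 2** *For any grid $P$, type $g$ and penalties $\lambda$, we have*

$$
\Pi_P^g(\lambda)=\max_{x\in X}\big\{R_P^g(x)-\lambda^g\cdot x\big\}, \tag{4}
$$

$$
R^g(x)\le R_P^g(x)\le\theta(P)\,R^g(x)\qquad\text{for all }x\in X. \tag{5}
$$

*Proof.* The constraint in (2) reads $p^k\le q^g(x)$. Exchange the two maximizations. For fixed $x$, since $a^g(x)\ge0$, it is best to take the largest $p^{k+1}$ that this constraint allows, which is $u_P(q^g(x))$. This gives (4).

Any $p\in[p_{\min},1]$ lies in some interval $[p^k,p^{k+1}]$, so $p\le u_P(p)$. Also, $p^k\le p$ implies $p^{k+1}\le\theta(P)\,p$, so $u_P(p)\le\theta(P)\,p$. Setting $p=q^g(x)$ and multiplying by $a^g(x)$ gives (5). $\square$

*Proof of Theorem 1.* (a) By (4), each $\Pi_P^g$ is a maximum of affine functions of $\lambda$.

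(b) For any $x\in\{0,1\}^{|N|}$ and $\lambda\in\Lambda$, (4) and (5) give

$$
\sum_{g\in G}\alpha^g\,\Pi_P^g(\lambda)\ \ge\ \sum_{g\in G}\alpha^g\big(R^g(x)-\lambda^g\cdot x\big)\ =\ \sum_{g\in G}\alpha^g\,R^g(x).
$$

(c) Let $\theta=\theta(P)$. By (5), $R_P^g\le\theta R^g\le\theta R_Q^g$ on $X$, so (4) gives

$$
\Pi_P^g(\theta\lambda)\le\theta\,\Pi_Q^g(\lambda). \tag{6}
$$

If $\lambda\in\Lambda$, then $\theta\lambda\in\Lambda$, and hence $Z(P)\le\theta\sum_{g\in G}\alpha^g\,\Pi_Q^g(\lambda)$. Take the infimum over $\lambda\in\Lambda$. $\square$

## 4 Connection to the Original Argument

The original proof is also elementary, but it treats each part of Theorem 1 by a separate argument about the knapsack problems.

For part (a), it invokes the convexity of the value of a linear program in its objective coefficients. For part (b), it introduces an integer assortment problem with product costs, bounds $Z^*$ through this problem, and then shows that its optimal solution is feasible for one of the knapsack problems. For part (c), it selects the best interval of the exponential grid, an optimal knapsack solution for that interval and a matching interval of the other grid. It then verifies feasibility and compares objective values across the two intervals.

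Lemma 2 replaces these arguments. The proof in Section 3 has no intermediate integer problem, selects no optimal knapsack solution and never relates the intervals of two grids.

The matching of intervals is also the one delicate step in the original proof. It requires a point of the other grid at or below the left endpoint of the selected exponential interval. Such a point need not exist, because the exponential grid can extend below $p_{\min}$. For example, if $p_{\min}=2/3$ and $\rho=1$, then the only exponential interval is $[1/2,1]$, and the grid $(2/3,1)$ has no point at or below $1/2$. This case needs no attention in Section 3, since we round only the numbers $q^g(x)$, which every grid covers.

The finer statements of the original paper are retained. Its Proposition 3 is inequality (6) with $P=E_\rho$. Its Proposition 2 states that

$$
\Pi_P^g(\lambda)\ge\max_{x\in\{0,1\}^{|N|}}\{R^g(x)-\lambda^g\cdot x\},
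$$

which is immediate from (4) and (5). Its Lemma 1 is the display in the proof of part (b) with this last maximum in place of $\Pi_P^g(\lambda)$.

To recover its subgradient formula, let $(k,\hat x)$ attain the maximum in (2) at $\hat\lambda$. The affine function $\lambda\mapsto p^{k+1}a^g(\hat x)-\lambda^g\cdot\hat x$ lies below $\Pi_P^g$ and meets it at $\hat\lambda$. Thus, the vector with $-\hat x$ in block $g$ and zero elsewhere is a subgradient. The infimum in (3) is attained, because listing the vertices of the knapsack polytopes turns (3) into a feasible linear program, which is bounded by part (b). Finally, Lemma 2 concerns one type at a time, so Theorem 1 also holds when the types use different grids, with $\theta(P)$ taken as the largest of their ratios.

## 5 Best Possible Grid Points

Theorem 1 shows that replacing $P$ with another grid gains at most a factor of $\theta(P)$. The next proposition, which is not needed for the theorem, shows that this is the exact worst case.

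**Proposition 3** *Let $P$ be a sequence $0<p^1\le\ldots\le p^{K+1}=1$ with $p^1<1$. There is an instance with one product, one customer type and $p_{\min}\ge p^1$ for which*

$$
Z(P)=\theta(P)\,\inf_Q Z(Q)>0,
$$

*where the infimum is over all grids.*

*Proof.* Choose $k$ with $p^{k+1}=\theta(P)\,p^k$. Since $\theta(P)>1$, we have $p^k<1$. Give the product revenue one and preference weight $v=1/p^k-1$, so that $p_{\min}=p^k$. The expected revenue $vx/(1+vx)$ is increasing in $x$, so its maximum over $X$ is $Z^*=p^kv>0$.

With one type, $\Lambda=\{0\}$, and Lemma 2 gives $Z^*\le Z(Q)\le\theta(Q)\,Z^*$ for every grid $Q$. Taking $Q=E_\rho$ with $\rho\to0$ yields $\inf_Q Z(Q)=Z^*$, and taking $Q=P$ yields $Z(P)\le\theta(P)\,Z^*$. Conversely, $x=1$ is feasible for the $k$th knapsack problem of $P$, so $Z(P)\ge p^{k+1}v=\theta(P)\,Z^*$. $\square$

In particular, the factor $1+\rho$ in Theorem 1 cannot be reduced. Moreover, the $K$ consecutive ratios of a grid from $p^1$ to $1$ have product $1/p^1$. Hence $\theta(P)\ge(1/p^1)^{1/K}$, with equality exactly when all of these ratios agree. Among grids with these endpoints and $K$ intervals, the exponential grid is therefore the unique minimizer of the worst case value of $Z(P)/\inf_Q Z(Q)$, taken over instances with $p_{\min}\ge p^1$ and $Z^*>0$.

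## 6 Conclusions

The two orders of maximization in (2) serve different purposes. Fixing the interval first gives knapsack problems, which are convenient for computation. Fixing the assortment first gives a rounded revenue function, from which convexity, validity and the guarantee for exponential grids follow directly. The proof in Section 3 uses only that expected revenue is the product of a nonnegative quantity and a number covered by the grid, so it may also be useful for other choice models with this structure.

## A Appendix: The Linear Programming Relaxation

The linear programming relaxation of the mixed integer program of Bront et al. (2009) can be written as

$$
\begin{aligned}
\max\quad&\sum_{g\in G}\alpha^g\,a^g(y^g)\\
\text{subject to}\quad&w^g+\sum_{j\in N}v_j^g\,y_j^g=1&&\forall\,g\in G\\
&0\le y_j^g\le z_j,\qquad 0\le w^g-y_j^g\le1-z_j&&\forall\,j\in N,\ g\in G.
\end{aligned}
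\tag{7}
$$

These constraints imply $w^g\ge0$ and $z_j\in[0,1]$. Let $\hat x^g$ maximize $R^g$ over $\{0,1\}^{|N|}$, and let $\hat Z^g=R^g(\hat x^g)$. The following result is Proposition 4 of Feldman and Topaloglu (2013), together with the remark after it. We replace their argument by contradiction with the substitution of Charnes and Cooper (1962). For the reverse inequality, we keep their choice of $y$ and $w$ but take $z$ to be constant.

**Proposition 4** *The optimal value of problem (7) is at most $\sum_{g\in G}\alpha^g\hat Z^g$. Equality holds if each type $g$ purchases from $\hat x^g$ with probability at least $1/2$, that is, if $q^g(\hat x^g)\le1/2$ for all $g\in G$.*

*Proof.* The inequality $a^g(x)\le\hat Z^g\,(1+\sum_{j\in N}v_j^g\,x_j)$ is affine in $x$ and holds at the vertices of $X$, so it holds on $X$. In any feasible solution to (7), we have $y^g=w^gx^g$ for some $x^g\in X$. Multiplying the inequality at $x^g$ by $w^g$ gives

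$$
a^g(y^g)\le\hat Z^g\Big(w^g+\sum_{j\in N}v_j^g\,y_j^g\Big)=\hat Z^g,
$$

which proves the first claim.

For the second, take $w^g=q^g(\hat x^g)$, $y^g=w^g\hat x^g$ and $z_j=1/2$. The equality constraints hold by the definition of $q^g$, and both $y_j^g$ and $w^g-y_j^g$ lie in $[0,1/2]$. This solution is therefore feasible, and its value is $\sum_{g\in G}\alpha^g\hat Z^g$. $\square$
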